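# A work–depth lower bound for solving linear hyperbolic evolution equations in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear parabolic equations with a symmetric spatial operator admit solvers that reach a fixed tolerance in linear work and logarithmic depth. We prove a lower bound that excludes such solvers for linear hyperbolic systems in two or more space dimensions, when the initial values and the time-dependent coefficients vary on the scale of the mesh. For a family of symmetric $2\times2$ systems, time-stepping finds the exact solution, with $N$ unknowns on $N_t$ time levels, in $\mathcal O(N)$ operations. A solver of depth $D$ needs $\Omega(N\log N_t/\log(2D))$ operations to reach any fixed relative error below one, so linear work forces a depth polynomial in $N_t$. We assume that the data flow of the solver is fixed in advance or taken from a list of limited size. We also assume that the solver is uniformly Lipschitz in the initial value, as every accurate linear method is. It is otherwise arbitrary, and its set-up is free. The bound persists under sufficiently weak diffusion.

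## 1 Introduction

This paper concerns the limits of time-parallel computation for linear evolution equations. Time-stepping often has optimal cost, but it treats the time levels one after another. Many alternatives have been proposed since [Nie64], among them parareal [LMT01] and MGRIT [FFK+14].

Methods that do well on parabolic problems tend to degrade on hyperbolic ones, and the recent survey [GWZ25] is organized around this observation. For individual methods the effect has been analyzed in detail [Bal05, GV07, Rup18, DFF+21]. These analyses leave open whether a better coarse propagator, or a different method altogether, could remove it.

**Parallel complexity.** Let $N_t$ and $N_{\mathbf x}$ be the numbers of unknowns in time and in space, and put $N:=N_tN_{\mathbf x}$. The *work* $W$ of an algorithm is its number of operations. Its *depth* $D$, or parallel complexity, is the length of its longest chain of dependent operations.

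Worley [Wor91] proved logarithmic lower bounds on the depth from the amount of data on which a solution value depends. Such bounds hold for equations of every type. Horton, Vandewalle and Worley [HVW95] asked whether efficient algorithms for parabolic equations can be as parallel as those for elliptic equations.

Neumüller and Smears [NS19] gave a highly parallel parabolic solver with work $\mathcal O(N\log N_t)$ per iteration. Van Venetië and Westerdiep [vVW20] removed the logarithm by using wavelets in time. On quasi-uniform tensor-product meshes with optimal spatial multigrid, they reach a fixed algebraic tolerance with $W=\mathcal O(N)$ and $D=\mathcal O(\log N)$. Their convergence theory requires a symmetric, bounded and coercive spatial operator, which may depend measurably on time.

We ask the question of [HVW95] for hyperbolic equations: can they be solved with optimal work in the same small depth?

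**Our contribution.** We show that in general they cannot. In every dimension $d\ge2$ we construct energy-conserving symmetric hyperbolic systems for which time-stepping is exact and costs $\mathcal O(N)$. A solver that approximates the trajectory to a fixed relative error $\epsilon<1$ must satisfy
$$
W\ \ge\ c\,\frac{N\log N_t}{\log (2D)};\tag{1}
$$
see Theorem 11. Hence linear work requires $D\ge N_t^{\Omega(1)}$. For polylogarithmic depth, the factor $\log N_t$ that [vVW20] removed in the parabolic case is unavoidable, up to a factor $\log\log N$. The same holds for the parabolic systems obtained by adding diffusion, when the mesh Péclet number exceeds a constant multiple of $N_t$.

The coefficients in our examples are uniformly bounded and smooth, but they vary on the scale of the mesh in space and in time. The initial values vary on that scale too. We make two assumptions on the solver:

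- Its data-flow graph is fixed in advance, or is chosen from a list of $2^{\mathcal O(W)}$ graphs.
- It is uniformly Lipschitz in the initial value. For linear methods this follows from accuracy, and Krylov methods are treated without it.

The solver may use any discretization, any nonlinear operations, and unlimited precomputation on the coefficients.

The proof compares two counts. Circuits of work $W$ and depth $D$ produce only $(2D)^{\mathcal O(W)}$ essentially different matrices. Our solution operators cannot be covered, even at constant accuracy, by fewer than $N_t^{\Omega(N)}$ matrices, because each dyadic time scale carries $\Omega(N)$ bits of its own.

The first count uses that the matrix of a linear circuit is a polynomial of degree $D$ in its weights. This idea is due to Shoup and Smolensky [SS97], who obtained size–depth bounds for the *exact* evaluation of certain dense linear maps; see also [Raz10]. We combine it with Warren's theorem [War68]. The second count is the main new ingredient. The closest results we know concern the incompressibility of random quantum circuits [CHH+24], which bound the required number of gates by at most the original number. Here we need a bound that exceeds the original operation count by an unbounded factor.

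**Organization of this paper.** In §2 we define solvers and count the matrices they can produce. In §3 we bound the entropy of a family of solution operators from below, under two abstract conditions. In §4 we verify these conditions for a hyperbolic system and derive (1). We conclude in §5.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For matrices, $\langle\mathbf A,\mathbf B\rangle:=\operatorname{tr}\mathbf A^\top\mathbf B$ and $\|\mathbf A\|_F^2:=\langle\mathbf A,\mathbf A\rangle$. Logarithms are natural. The constant hidden in $f\lesssim g$ depends at most on the constant in (7) and, in §4, on $d$ and three fixed cut-off functions.

## 2 Stable solvers for a family of evolution problems

Let $\mathbb T$ be the torus of all $\phi=(\phi_1,\dots,\phi_{N_t})$, where $N_t\ge 2$ and each $\phi_k$ is a finite tuple of angles in $\mathbb R/2\pi\mathbb Z$. The tuple $\phi_k$ describes the coefficients during the $k$th time step. We give $\mathbb T$ the uniform probability measure, with mean $\mathbb E$.

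Let $\mathbf U_k=\mathbf U_k(\phi_k)\in\mathbb R^{N_{\mathbf x}\times N_{\mathbf x}}$ be orthogonal and smooth in $\phi_k$. Given $\mathbf u_0$, we consider the problem of
$$
\text{finding }\mathbf u_1,\dots,\mathbf u_{N_t}\quad\text{s.t.}\quad \mathbf u_k=\mathbf U_k\mathbf u_{k-1}.\tag{2}
$$
Put $\mathbf G_0:=\mathbf{Id}$ and $\mathbf G_k:=\mathbf U_k\cdots\mathbf U_1$. Stacking $\mathbf G_1,\dots,\mathbf G_{N_t}$ gives the *solution operator* $\mathbf G=\mathbf G(\phi)\in\mathbb R^{N\times N_{\mathbf x}}$. It satisfies $\|\mathbf G\mathbf u\|=\sqrt{N_t}\|\mathbf u\|$ and $\|\mathbf G\|_F^2=N$.

### 2.1 Circuits and solvers

A *graph* is a finite directed acyclic graph with $N_{\mathbf x}$ numbered inputs, which are its nodes without predecessors, and $N$ numbered outputs among the other nodes. Its *work* is its number of edges, which is at least $N$. Its *depth* is the length of its longest path. Fan-in and fan-out are unrestricted.

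A *circuit* attaches to each non-input node a real $C^1$ function of the values at its predecessors, defined on some open set. Let $\mathcal G$ be a finite list of graphs. A map $\mathcal A:\mathbb R^{N_{\mathbf x}}\to\mathbb R^N$ *runs on* $\mathcal G$ if there are countably many circuits with graphs in $\mathcal G$ such that, for every $\mathbf u$, one of them has output $\mathcal A(\mathbf u)$ at input $\mathbf u$. Branching, as in limiters or stopping criteria, is thus allowed at no cost.

**Definition 1.** Let $0\le\epsilon<1$ and $\Lambda>0$. An *$(\epsilon,\Lambda)$-solver of work $W$ and depth $D$* consists of a list $\mathcal G$ of graphs of work at most $W$ and depth at most $D$, a set $\Theta\subset\mathbb T$ of measure at least $\frac12$, and maps $(\mathcal A_\phi)_{\phi\in\Theta}$ that run on $\mathcal G$ and satisfy, for all $\mathbf u$ and $\mathbf v$,
$$
\|\mathcal A_\phi(\mathbf u)-\mathbf G(\phi)\mathbf u\|\le\epsilon\sqrt{N_t}\,\|\mathbf u\|\qquad(\textit{accuracy}),\tag{3}
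$$
$$
\|\mathcal A_\phi(\mathbf u)-\mathcal A_\phi(\mathbf v)\|\le\Lambda\sqrt{N_t}\,\|\mathbf u-\mathbf v\|\qquad(\textit{stability}).\tag{4}
$$

The circuits may depend on $\phi$ in any way, so set-up is free. For linear $\mathcal A_\phi$, (3) implies (4) with $\Lambda=1+\epsilon$. This covers any prescribed number of iterations of parareal, MGRIT or space-time multigrid, provided the components are linear and have prescribed data flow. Some condition like (4) is needed, since free branching could otherwise select a constant circuit that outputs a rounded solution.

The list $\mathcal G$ allows a limited amount of adaptivity. For instance, if the solver selects at most $W$ edges from a fixed graph with $\kappa W$ edges, then $\#\mathcal G\le(e\kappa)^W$.

Throughout we put
$$
\eta:=(1-\epsilon)/\Lambda .
$$
Taking $\mathbf v=0$ in (4) and comparing with (3) shows that $\eta\le1$.

### 2.2 Linearization

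Give the edges of $g\in\mathcal G$ weights $\mathbf w\in\mathbb R^W$, ignoring surplus entries. Let $\mathbf Q_g(\mathbf w)\in\mathbb R^{N\times N_{\mathbf x}}$ have as its $(i,j)$ entry the sum, over all paths from input $j$ to output $i$, of the product of the weights on the path. Then $\mathbf Q_g$ is a polynomial map of degree at most $D$. Put $\mathcal Q:=\bigcup_{g\in\mathcal G}\mathbf Q_g(\mathbb R^W)$.

**Lemma 2.** *For every $\phi\in\Theta$ there is a nonzero $\mathbf Q\in\mathcal Q$ with*
$$
\langle\mathbf Q,\mathbf G(\phi)\rangle\ge\eta\,\|\mathbf Q\|_F\sqrt N.\tag{5}
$$

*Proof.* By the chain rule, the Jacobians of a circuit lie in $\mathcal Q$. A locally Lipschitz map is differentiable a.e., and its derivative vanishes a.e. on its zero set [EG92, §3.1.2]. Applying this to the difference of $\mathcal A_\phi$ and each of its countably many circuits gives $\mathcal A_\phi'(\mathbf u)\in\mathcal Q$ for a.e. $\mathbf u$. By (4), $\|\mathcal A_\phi'(\mathbf u)\|_F\le\Lambda\sqrt N$.

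Let $\xi$ be a standard Gaussian vector. Integration by parts and (3) give
$$
\mathbb E_\xi\langle\mathcal A_\phi'(\xi),\mathbf G\rangle=\mathbb E_\xi\big[\mathcal A_\phi(\xi)^\top\mathbf G\xi\big]\ge(1-\epsilon)N_t\,\mathbb E_\xi\|\xi\|^2=(1-\epsilon)N .
$$
So $\langle\mathcal A_\phi'(\mathbf u),\mathbf G\rangle\ge(1-\epsilon)N$ on a set of positive measure. At almost every point of this set, $\mathbf Q:=\mathcal A_\phi'(\mathbf u)$ has the required properties. ∎

*Remark 3 (Krylov methods).* We will use a solver only through (5), which can also hold for other reasons. Suppose that $\mathcal A_\phi(\mathbf u)=\mathbf Q_g(\mathbf w)\mathbf u$ for a fixed graph $g$. Let $q$ prescribed groups of edges each carry one scalar that depends arbitrarily on $\phi$ and $\mathbf u$, while the other weights depend on $\phi$ only. Preconditioned CG and GMRES have this form.

The matrix $\mathbf Q$ with columns $\mathcal A_\phi(\mathbf e_j)$ then lies in the image of a fixed polynomial map of degree at most $D$ in $W+qN_{\mathbf x}$ variables. By (3), $\|\mathbf Q-\mathbf G\|_F\le\epsilon\sqrt N$, so (5) holds with $\eta=(1-\epsilon)/(1+\epsilon)$. All bounds below therefore hold without (4), with $W$ replaced by $W+qN_{\mathbf x}$. This is at most $2W$ when each scalar multiplies a vector of length at least $N_{\mathbf x}$.

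### 2.3 Counting the matrices of shallow circuits

The covering bounds for polynomial images in [ZK23] contain the logarithm of the ambient dimension, which would cancel the factor $\log N_t$ that we seek. Random hyperplanes avoid this loss.

We use Warren's theorem [War68, Thm. 3]: $s\ge W$ real polynomials of degree at most $D$ in $W$ variables attain at most $(4eDs/W)^W$ sign vectors in $\{-1,1\}^s$.

**Lemma 4.** *For $0<\delta\le1$, the set $\{\mathbf Q/\|\mathbf Q\|_F:0\ne\mathbf Q\in\mathcal Q\}$ contains a $\delta$-net w.r.t. $\|\cdot\|_F$ whose cardinality $M$ satisfies*
$$
\log M\le2W\log(16\pi eD/\delta)+2\log\#\mathcal G .
$$

*Proof.* A maximal $\delta$-separated subset is a $\delta$-net. So it suffices to bound the size $M\ge2$ of any finite $\delta$-separated subset.

A standard Gaussian linear functional has opposite signs at two unit vectors with probability equal to their angle divided by $\pi$. For our points this is at least $\delta/\pi$. Take $s:=W+\lceil2\pi\delta^{-1}\log M\rceil$ independent functionals. Almost surely none vanishes at any of the points. The expected number of pairs that none of them separates is at most $\frac12M^2e^{-s\delta/\pi}\le\frac12$. Hence some choice of functionals gives $M$ distinct sign vectors.

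Signs are unaffected by normalization, and the functionals composed with $\mathbf Q_g$ are polynomials of degree at most $D$. Thus $M\le\#\mathcal G\,(4eDs/W)^W$. With $y:=W^{-1}\log M$ we have $s/W\le4\pi\delta^{-1}(1+y/2)$, so
$$
y\le W^{-1}\log\#\mathcal G+\log(16\pi eD/\delta)+y/2 .\qquad∎
$$

## 3 The entropy of the solution operators

For $0\le k<l\le N_t$, let $\mathbf G_{kl}:=\mathbf G_l\mathbf G_k^\top=\mathbf U_l\cdots\mathbf U_{k+1}$ be the propagator from level $k$ to level $l$. Define the Gram matrix of its sensitivities by
$$
\boldsymbol\Gamma_{kl}:=\big[\langle\partial_i\mathbf G_{kl},\partial_j\mathbf G_{kl}\rangle\big]_{i,j},
$$
where $i$ and $j$ run over the angles in $\phi_{k+1},\dots,\phi_l$. In this section we assume that, for some $\mu\in[1,2]$,
$$
\Delta_{\phi_k}\mathbf U_k=-\mu\mathbf U_k\qquad(1\le k\le N_t),\tag{6}
$$
and that
$$
\mathbb E\|\boldsymbol\Gamma_{kl}\|_F^2\lesssim(l-k)N_{\mathbf x}\qquad(0\le k<l\le N_t).\tag{7}
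$$
By (6), noise of variance $1/L$ in the angles changes a propagator over $L$ steps by a fixed fraction. Condition (7) says that different angles change it in mostly different directions.

**Theorem 5.** *Assume (6)–(7). Let $\mathbf V:\mathbb T\to\mathbb R^{N\times N_{\mathbf x}}$ be measurable, take at most $M$ values, and have square blocks $\mathbf V_1,\dots,\mathbf V_{N_t}$ with $\|\mathbf V_k\|\le1$. If $\mathbb E\langle\mathbf V,\mathbf G\rangle\ge\theta N$ for some $\theta>0$, then*
$$
\theta^8N\log N_t\lesssim N+\log M .
$$

We prove this by adding noise to $\phi$ and measuring how fast information about $\mathbf V$ is lost.

### 3.1 Fisher information

Let $(\Theta_z)_z$ be the level sets of $\mathbf V$ that have positive measure. For $r>0$ and a standard Gaussian vector $\xi$, define
$$
g_z(r,\phi):=\mathbb E_\xi\,1_{\Theta_z}(\phi+\sqrt r\,\xi).
$$
These functions are smooth and positive, sum to one, and satisfy $\partial_rg_z=\frac12\Delta g_z$. With gradients taken w.r.t. $\phi$, put
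$$
\mathbf F:=\sum_z\frac{\nabla g_z\nabla g_z^\top}{g_z},\qquad I(r):=\mathbb E\operatorname{tr}\mathbf F .
$$
The next two facts are classical. The second is a form of de Bruijn's identity; cf. [Sta59].

**Lemma 6.** *We have $0\le\mathbf F\le r^{-1}\mathbf{Id}$ and $\int_0^\infty I(r)\,\mathrm dr\le2\log M$.*

*Proof.* For a unit vector $\mathbf e$ we have $\mathbf e^\top\nabla g_z=r^{-1/2}\,\mathbb E_\xi[(\mathbf e^\top\xi)1_{\Theta_z}(\phi+\sqrt r\xi)]$. By Cauchy–Schwarz,
$$
(\mathbf e^\top\nabla g_z)^2/g_z\le r^{-1}\,\mathbb E_\xi\big[(\mathbf e^\top\xi)^21_{\Theta_z}(\phi+\sqrt r\xi)\big].
$$
Summing over $z$ gives the first claim. The entropy $H(r):=-\mathbb E\sum_zg_z\log g_z$ lies in $[0,\log M]$, and integration by parts gives $H'=\frac12I$. This proves the second claim. ∎

### 3.2 A single time window

Put $\mathbf X_k:=\mathbf G_k^\top\mathbf V_k$. Let $\mathbf F_{kl}$ be the principal submatrix of $\mathbf F$ that belongs to $\phi_{k+1},\dots,\phi_l$.

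**Lemma 7.** *If $1\le k<l\le N_t$ and $r(l-k)\le1$, then*
$$
|\mathbb E\langle\mathbf X_k,\mathbf X_l\rangle|\lesssim\Big(\frac{N_{\mathbf x}}{l-k}\Big)^{3/4}\Big(\frac{\mathbb E\operatorname{tr}\mathbf F_{kl}}r\Big)^{1/4}.
$$

*Proof.* Write $L:=l-k$. Let $\mathbf C_z$ be the value of $\mathbf V_l\mathbf V_k^\top$ on $\Theta_z$, so that $\|\mathbf C_z\|_F^2\le N_{\mathbf x}$. Define $f_z:=\langle\mathbf C_z,\mathbf G_{kl}\rangle$ on all of $\mathbb T$. Since $\langle\mathbf X_k,\mathbf X_l\rangle=\langle\mathbf V_l\mathbf V_k^\top,\mathbf G_{kl}\rangle$, we have
$$
\mathbb E\langle\mathbf X_k,\mathbf X_l\rangle=\sum_z\mathbb E[1_{\Theta_z}f_z].
$$
By (6), $\Delta f_z=-\mu Lf_z$. Integration by parts and self-adjointness of the heat semigroup give
$$
\sum_z\mathbb E[\nabla g_z^\top\nabla f_z]=\mu L\sum_z\mathbb E[g_zf_z]=\mu Le^{-\mu Lr/2}\,\mathbb E\langle\mathbf X_k,\mathbf X_l\rangle.\tag{8}
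$$

Now $\nabla g_z^\top\nabla f_z=\langle\mathbf C_z,\sum_i\partial_ig_z\,\partial_i\mathbf G_{kl}\rangle$. Using Cauchy–Schwarz twice, and $\sum_zg_z=1$, we find
$$
\sum_z|\nabla g_z^\top\nabla f_z|\le N_{\mathbf x}^{1/2}\Big(\sum_zg_z^{-1}\Big\|\sum_i\partial_ig_z\,\partial_i\mathbf G_{kl}\Big\|_F^2\Big)^{1/2}=N_{\mathbf x}^{1/2}\langle\boldsymbol\Gamma_{kl},\mathbf F_{kl}\rangle^{1/2}.
$$
Lemma 6 implies $\|\mathbf F_{kl}\|_F^2\le r^{-1}\operatorname{tr}\mathbf F_{kl}$. Together with (7), this yields
$$
\mathbb E\big[\langle\boldsymbol\Gamma_{kl},\mathbf F_{kl}\rangle^{1/2}\big]\le\big(\mathbb E\|\boldsymbol\Gamma_{kl}\|_F^2\ \mathbb E\|\mathbf F_{kl}\|_F^2\big)^{1/4}\lesssim\big(LN_{\mathbf x}\,r^{-1}\,\mathbb E\operatorname{tr}\mathbf F_{kl}\big)^{1/4}.
$$
Insert these bounds in (8), and use $\mu e^{-\mu Lr/2}\ge e^{-1}$. ∎

### 3.3 Summing over time scales

*Proof of Theorem 5.* Fix $r\in[1/N_t,1]$ and put $L:=\lfloor1/r\rfloor$. Split $\{1,\dots,N_t\}$ into $m\le2N_t/L$ blocks of at most $L$ consecutive indices. Then $mN_{\mathbf x}\le4Nr$. For a block $\mathcal B$, let $I_{\mathcal B}$ be the contribution of the angles $(\phi_k)_{k\in\mathcal B}$ to $I(r)$. Thus $\sum_{\mathcal B}I_{\mathcal B}=I(r)$, and $\mathbb E\operatorname{tr}\mathbf F_{kl}\le I_{\mathcal B}$ for $k<l$ in $\mathcal B$.

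Since $\langle\mathbf V,\mathbf G\rangle=\operatorname{tr}\sum_k\mathbf X_k$, Cauchy–Schwarz gives
$$
\theta^2N^2\le N_{\mathbf x}\,\mathbb E\Big\|\sum_k\mathbf X_k\Big\|_F^2\le mN_{\mathbf x}\sum_{\mathcal B}\sum_{k,l\in\mathcal B}\mathbb E\langle\mathbf X_k,\mathbf X_l\rangle .
$$
The terms with $k=l$ sum to at most $N$. For the others we use Lemma 7, together with
$$
\sum_{k,l\in\mathcal B,\ k\ne l}|l-k|^{-3/4}\lesssim r^{-5/4},\qquad\sum_{\mathcal B}I_{\mathcal B}^{1/4}\le m^{3/4}I(r)^{1/4}.
$$
We obtain
$$
\theta^2N^2\lesssim Nr\Big(N+r^{-3/2}(Nr)^{3/4}I(r)^{1/4}\Big)=N^2\Big(r+\big(rI(r)/N\big)^{1/4}\Big).
$$
Hence $\theta^8/r\lesssim r^3+I(r)/N$. Integrate over $r\in[1/N_t,1]$ and apply Lemma 6. ∎

We can now compare the two counts.

**Theorem 8.** *Assume (6)–(7). Every $(\epsilon,\Lambda)$-solver for (2) of work $W$ and depth $D$ satisfies*
$$
\eta^{16}N\log N_t\lesssim W\log(2D/\eta)+\log\#\mathcal G .
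$$

*Proof.* Take the net of Lemma 4 with $\delta=\eta/2$, and multiply its elements by $\sqrt N$. This gives matrices $\widetilde{\mathbf V}^1,\dots,\widetilde{\mathbf V}^M$ with $\|\widetilde{\mathbf V}^z\|_F^2=N$. By Lemma 2, for each $\phi\in\Theta$ there is a $z$ with $\langle\widetilde{\mathbf V}^z,\mathbf G(\phi)\rangle\ge\eta N/2$.

In each square block of $\widetilde{\mathbf V}^z$, replace the singular values larger than $4/\eta$ by zero. The squares of the removed values sum to at most $N$, so the values themselves sum to at most $\eta N/4$. As the blocks of $\mathbf G$ are orthogonal, the inner product with $\mathbf G$ changes by at most $\eta N/4$. Multiply the result by $\eta/4$ and call it $\mathbf V^z$. Its blocks have norm at most one, and for each $\phi\in\Theta$ there is a $z$ with
$$
\langle\mathbf V^z,\mathbf G(\phi)\rangle\ge\eta^2N/16 .
$$

For $\phi\in\mathbb T$, let $\mathbf V(\phi)$ be the first $\mathbf V^z$ that satisfies this inequality, or zero if there is none. Theorem 5 applies with $M+1$ values and $\theta=\eta^2/32$. The claim follows from Lemma 4 and $N\le W$. ∎

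## 4 A concrete setting: a symmetric hyperbolic system

On $\Omega:=(\mathbb R/\mathbb Z)^d$ with $d\ge2$, we consider
$$
\partial_tu+\frac12\sum_{i=1}^d\big(A_i\partial_iu+\partial_i(A_iu)\big)=0,\qquad u(0)=u_0,\tag{9}
$$
where $u$ takes values in $\mathbb R^2$ and the matrices $A_i(t,x)$ are symmetric. The $L_2(\Omega)$-norm of $u$ is conserved. Fix integers $2\le N_t\le n$, and put $h:=1/n$ and $N_{\mathbf x}:=2n^d$.

**Time levels.** For $m\in\mathbb N$, let $3^j$ be the largest power of $3$ that divides $m$, and set
$$
v_{2m-1}:=2^je_1,\qquad v_{2m}:=2^je_2,\qquad t_k:=h\sum_{i\le k}\|v_i\| .
$$
At most a fraction $3^{-j}$ of any initial segment of $\mathbb N$ is divisible by $3^j$, and $\sum_j(2/3)^j=3$. Hence $T:=t_{N_t}\le6N_th$. So the $t_k$ make up a fixed fraction of the uniform time grid of step $h$. Also, $0<\|v_k\|\le\lceil k/2\rceil<n$ for $k\le N_t$.

**Coefficients.** Fix three smooth functions:

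- a $1$-periodic $\beta:\mathbb R\to[0,2]$ of mean one that vanishes near the integers;
- $\omega\in C_c^\infty((-\frac12,\frac12)^d)$ with $\omega=1$ on $[-\frac14,\frac14]^d$;
- $\chi\in C_c^\infty((-\frac14,\frac14)^d)$ with $\|\chi\|_{L_2}=1$.

Put
$$
J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Z:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad R(\alpha):=e^{\alpha J}.
$$
Let $\phi_k$ consist of one angle $\phi_{k,a}\in[0,2\pi)$ for each site $a\in\mathbb Z_n^d$, and define $\hat\phi_k(x):=\sum_a\phi_{k,a}\,\omega(x/h-a)$. For $t\in[t_{k-1},t_k]$, with $i\in\{1,2\}$ the direction of $v_k$, we take
$$
A_i(t,x):=\beta(t/h)\,R(\hat\phi_k(x))\,Z\,R(\hat\phi_k(x))^\top,\tag{10}
$$
and we set the other coefficients to zero. The $A_i$ are smooth, $\|A_i\|\le2$, and their derivatives of order $s$ are $\mathcal O(h^{-s})$.

**Initial values.** Index the two components by $\pm$. We take $u_0$ in the space $X^h$ with orthonormal basis $\{h^{-d/2}\chi(x/h-a)\,e_\pm:a\in\mathbb Z_n^d\}$. On coefficient vectors, let $\mathbf R(\phi_k)$ act as $R(\phi_{k,a})$ at site $a$, and define the shift $(\mathbf S_k\mathbf u)(a,\pm):=\mathbf u(a\mp v_k,\pm)$.

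**Lemma 9.** *For $u_0\in X^h$, the solution of (9)–(10) satisfies $u(t_k)\in X^h$. Its coefficient vectors solve (2) with*
$$
\mathbf U_k=\mathbf R(\phi_k)\,\mathbf S_k\,\mathbf R(\phi_k)^\top .
$$
*These matrices satisfy (6) with $\mu=2$.*

*Proof.* On $[t_{k-1},t_k]$, write $u=R(\hat\phi_k)w$. Since $JA_i=-A_iJ$, we have $\partial_iA_i=-2(\partial_i\hat\phi_k)A_iJ$. The terms containing $\partial_i\hat\phi_k$ therefore cancel in $A_i\partial_iu+\frac12(\partial_iA_i)u$, and (9) becomes
$$
\partial_tw+\beta(t/h)Z\partial_iw=0 .
$$
Over the interval, the components of $w$ are translated by $\pm hv_k$. As $\hat\phi_k=\phi_{k,a}$ on the support of $\chi(x/h-a)$, the formula for $\mathbf U_k$ follows.

Since $v_k\ne0$ in $\mathbb Z_n^d$, each entry of $\mathbf U_k$ is a linear combination of products of a sine or cosine of one angle with a sine or cosine of a different angle. This gives (6). ∎

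A method for (9) that uses its own discretization fits Definition 1 once the conversions from and to coefficients in $X^h$ are counted as part of its graph.

### 4.1 Independence of the sensitivities

We reduce (7) to the statement that two random walks with steps $\pm v_k$ meet $\mathcal O(1)$ times on average. The long steps are there to make this true in two dimensions.

**Lemma 10.** *The matrices of Lemma 9 satisfy (7).*

*Proof.* We proceed in four steps.

**Reduction to determinants.** Let $\mathbf J_a$ act as $J$ at site $a$ and as zero elsewhere. Put $\mathbf Y_{j,a}:=\mathbf G_j^\top\mathbf J_a\mathbf G_j$. From $\partial\mathbf U_j/\partial\phi_{j,a}=\mathbf J_a\mathbf U_j-\mathbf U_j\mathbf J_a$ we get
$$
\partial\mathbf G_{kl}/\partial\phi_{j,a}=\mathbf G_l(\mathbf Y_{j,a}-\mathbf Y_{j-1,a})\mathbf G_k^\top\qquad(k<j\le l).
$$
Consequently,
$$
\|\boldsymbol\Gamma_{kl}\|_F^2\le16\sum_{j,j'=k}^l\sum_{a,a'}\langle\mathbf Y_{j,a},\mathbf Y_{j',a'}\rangle^2.\tag{11}
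$$
For $j=j'$ the inner product is $2\delta_{aa'}$. For $j<j'$, let $\mathbf B$ be the $2\times2$ block of $\mathbf G_{jj'}$ with rows at $a'$ and columns at $a$. Then
$$
\langle\mathbf Y_{j,a},\mathbf Y_{j',a'}\rangle=\langle\mathbf BJ\mathbf B^\top,J\rangle=2\det\mathbf B.\tag{12}
$$

**One layer of rotations.** For $\boldsymbol\Psi\in\mathbb R^{N_{\mathbf x}\times2}$ and $f\in[0,\infty)^{N_{\mathbf x}}$, the Cauchy–Binet formula gives
$$
\rho_f(\boldsymbol\Psi):=\det(\boldsymbol\Psi^\top\operatorname{diag}(f)\boldsymbol\Psi)=\sum_{i<i'}f_if_{i'}m_{ii'}^2,
$$
where $m_{ii'}$ is the minor formed by rows $i$ and $i'$. Partition the rows into pairs, and let $\mathbf R$ rotate the pairs by independent uniform angles. Let $\bar f$ be $f$ averaged over each pair. We claim that
$$
\mathbb E\,\rho_f(\mathbf R\boldsymbol\Psi)\le\rho_{\bar f}(\boldsymbol\Psi).\tag{13}
$$
This is a version of Liggett's comparison between exclusion and independent particles [Lig85, Ch. VIII].

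If $\{i,i'\}$ is one of the pairs, its minor is unchanged by $\mathbf R$, and $f_if_{i'}\le\bar f_i\bar f_{i'}$. For two different pairs, the four minors between them form a matrix $\mathbf m$. It is mapped to $R(\alpha)\mathbf mR(\alpha')^\top$ with $\alpha$ and $\alpha'$ independent and uniform. Each entry of the image has mean square $\frac14\|\mathbf m\|_F^2$. These four terms therefore contribute equally to both sides of (13), which proves the claim.

**Comparison with a random walk.** We have
$$
\mathbf G_{jj'}=\mathbf R(\phi_{j'})\,\mathbf S_{j'}\mathbf R(\phi_{j'-1}-\phi_{j'})\cdots\mathbf S_{j+2}\mathbf R(\phi_{j+1}-\phi_{j+2})\,\mathbf S_{j+1}\mathbf R(-\phi_{j+1}).
$$
The leftmost rotation does not affect $\det\mathbf B$. The arguments of the other rotations are the image of $(\phi_{j+1},\dots,\phi_{j'})$ under an automorphism of the torus, so they are independent and uniform.

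Suppose that $f$ depends on the site only. Then (13) gives $\mathbb E\rho_f(\mathbf S_i\mathbf R\boldsymbol\Psi)\le\rho_{f'}(\boldsymbol\Psi)$, where $f'(a):=\frac12(f(a+v_i)+f(a-v_i))$. We apply this to the layers from left to right. We start with $f$ the indicator of site $a'$, and end with $\boldsymbol\Psi$ the two unit vectors at site $a$. The result is
$$
\mathbb E(\det\mathbf B)^2\le p_{jj'}(a'-a)^2,\tag{14}
$$
where $p_{jj'}$ is the law on $\mathbb Z_n^d$ of $\sum_{i=j+1}^{j'}\pm v_i$ with independent fair signs.

**Spreading of the walk.** Suppose that $j'-j>2\cdot3^s$ for some $s\in\mathbb N_0$. Then $\{j+1,\dots,j'\}$ contains both $2m-1$ and $2m$ for $3^s$ consecutive values of $m$. So the steps include $2^ie_1$ and $2^ie_2$ for every $0\le i<s$.

The $4^s$ signed sums of these $2s$ steps are distinct in $\mathbb Z^d$. They remain distinct in $\mathbb Z_n^d$, because $2^{s+1}\le N_t\le n$. Conditioning on all other signs gives $\max p_{jj'}\le4^{-s}$.

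There are $4\cdot3^s$ values of $j'-j$ in $(2\cdot3^s,2\cdot3^{s+1}]$. For $j'-j\le2$ we use $\max p_{jj'}\le1$. Since $\sum_ap_{jj'}(a)^2\le\max p_{jj'}$, (12) and (14) show that for fixed $j$ and $a$, counting both $j'<j$ and $j'>j$,
$$
\sum_{j',a'}\mathbb E\langle\mathbf Y_{j,a},\mathbf Y_{j',a'}\rangle^2\le4+8\Big(2+4\sum_{s\ge0}(3/4)^s\Big)=148 .
$$
Finally, (11) contains $(l-k+1)n^d\le(l-k)N_{\mathbf x}$ choices of $(j,a)$. ∎

### 4.2 Parallel complexity

Each $\mathbf U_k$ has at most four nonzeros per row. Time-stepping thus computes $u(t_1),\dots,u(t_{N_t})$ exactly, for all $\phi$ and on a single graph, with work at most $4N$ and depth $N_t$.

**Theorem 11.** *For $0\le\epsilon<1$ and $\Lambda>0$ there is a $c>0$ with the following property. Let $d\ge2$, $2\le N_t\le n$ and $\kappa\ge1$, and consider (9)–(10) with initial values in $X^h$. Every $(\epsilon,\Lambda)$-solver of work $W$ and depth $D$ with $\#\mathcal G\le\kappa^W$ satisfies*
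$$
W\ \ge\ c\,\frac{N\log N_t}{\log(2\kappa D)}.\tag{15}
$$
*In particular,*

- *if $W\le CN$, then $D\ge N_t^{c/C}/(2\kappa)$;*
- *if $N_t=n$ and $\kappa D\le(\log N)^{\mathcal O(1)}$, then $W=\Omega(N\log N/\log\log N)$.*

*Proof.* By Lemmas 9 and 10, Theorem 8 applies with an absolute constant. It gives
$$
\eta^{16}N\log N_t\lesssim W\log(2\kappa D/\eta)\le\big(1+\log_2\eta^{-1}\big)\,W\log(2\kappa D).
$$
This is (15). The two consequences follow by rearranging, with $N=2n^{d+1}$ in the second. ∎

Suppose that such a solver is executed in $D$ steps on $P$ processors, each doing one binary operation per step. Then $W\le2PD$. Its parallel efficiency $N/(PD)$ is therefore $\mathcal O(\log(2\kappa D)/\log N_t)$, which tends to zero whenever $\kappa D=N_t^{o(1)}$.

### 4.3 Adding diffusion

Replace the right-hand side of (9) by $\nu\Delta u$ with $\nu>0$. The result is a parabolic system with a nonsymmetric spatial operator and mesh Péclet number $h/\nu$. Denote its solution by $u^\nu$. Let $\mathbf G^\nu$ map $\mathbf u_0$ to the coefficients of the $L_2$-projections of $u^\nu(t_1),\dots,u^\nu(t_{N_t})$ onto $X^h$.

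**Corollary 12.** *There is a $c_0>0$, depending only on $d$ and the cut-off functions, such that the following holds. If $N_t\le c_0(1-\epsilon)^2h/\nu$, then Theorem 11 remains true with $\mathbf G^\nu$ in place of $\mathbf G$ in (3).*

*Proof.* The representation $u=R(\hat\phi_k)w$ from Lemma 9 shows that $\|\nabla u(t)\|_{L_2}\lesssim h^{-1}\|u_0\|_{L_2}$. The first-order operator in (9) is skew-symmetric, so $e:=u^\nu-u$ satisfies
$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|e\|_{L_2}^2=-\nu\|\nabla e\|_{L_2}^2-\nu\langle\nabla u,\nabla e\rangle_{L_2}\le\tfrac\nu4\|\nabla u\|_{L_2}^2 .
$$
Since $T\le6N_th$, we get $\|e(t)\|_{L_2}^2\lesssim\nu N_th^{-1}\|u_0\|_{L_2}^2$ for $t\le T$. For small $c_0$, this gives $\|\mathbf G^\nu-\mathbf G\|\le\frac12(1-\epsilon)\sqrt{N_t}$. An $(\epsilon,\Lambda)$-solver for $\mathbf G^\nu$ is then a $(\frac{1+\epsilon}2,\Lambda)$-solver for $\mathbf G$. ∎

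Within our class of solvers, the complexity bounds of [vVW20] therefore have no extension to convection–diffusion systems that is uniform in the diffusion parameter.

### 4.4 A scalar scheme in three dimensions

In three dimensions neither the long steps nor a second component is needed. We show this for a difference scheme. The statement concerns its discrete solution.

Let $n\ge4$ be even and $N_{\mathbf x}:=n^3$. Central differences for $\partial_tu+\frac12(b\cdot\nabla u+\operatorname{div}(bu))=0$ read
$$
\dot u_a=\frac1{2h}\sum_{i=1}^3\big(b_{a-e_i/2}\,u_{a-e_i}-b_{a+e_i/2}\,u_{a+e_i}\big)\qquad(a\in\mathbb Z_n^3),
$$
with one velocity for each lattice edge. *Odd–even splitting* divides the edges, by direction and parity, into six perfect matchings. It treats these cyclically, integrating each exactly over a time $\tau$ with frozen velocities.

The $k$th substep $\mathbf U_k$ then rotates each pair of its matching by the angle $\tau b/(2h)$. We let $\phi_k$ consist of these angles. All of $\mathbb T$ is attained by time-dependent velocities with $\tau|b|/h\le2\pi$.

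**Proposition 13.** *For $2\le N_t\le n$ substeps of this scheme, every $(\epsilon,\Lambda)$-solver with $\#\mathcal G\le\kappa^W$ satisfies (15), with $c>0$ depending only on $\epsilon$ and $\Lambda$.*

*Proof.* Condition (6) holds with $\mu=1$. For an edge $E$ of the $j$th matching, let $\mathbf J_E$ generate its rotation, and put $\mathbf Y_{j,E}:=\mathbf G_j^\top\mathbf J_E\mathbf G_j$. Then $\partial\mathbf G_{kl}/\partial\phi_{j,E}=\mathbf G_l\mathbf Y_{j,E}\mathbf G_k^\top$ for $k<j\le l$. At equal times, $\langle\mathbf Y_{j,E},\mathbf Y_{j,E'}\rangle=2\delta_{EE'}$.

For $j<j'$ and $E=\{a,a'\}$, (12) and repeated use of (13) give
$$
\mathbb E\langle\mathbf Y_{j,E},\mathbf Y_{j',E'}\rangle^2\le4\,p(a,E')\,p(a',E').
$$
Here $p(a,E')$ is the probability that a walk from $a$ ends in $E'$, when in each of the substeps $j+1,\dots,j'$ it crosses its matching edge with probability $\frac12$.

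The three coordinates of this walk are independent. In each coordinate the two parities alternate, so the midpoint of the current edge performs a simple random walk. As $j'-j\le n$, this gives $p(a,E')\lesssim(j'-j)^{-3/2}$. Moreover $\sum_{E'}p(a',E')=1$. Summing over $E'$ and $j'$ proves (7), and we conclude as in Theorem 11. ∎

## 5 Conclusion

We have shown that linear hyperbolic systems in two or more dimensions are less parallel than symmetric parabolic equations, in the sense of the question in [HVW95]. For our examples, a stable solver with prescribed data flow can have linear work or polylogarithmic depth, but not both. This holds at every fixed relative error below one, and regardless of the effort spent on set-up.

The reason is that the solution operators contain $\Omega(N)$ bits on each dyadic time scale. This makes precise the experience that coarse levels in time do not become cheap for waves.

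The result is asymptotic and its constants are small, so it does not rule out useful speed-ups in practice. It does not address coefficients that are independent of time, or that are smooth uniformly in $h$. We do not know whether (15) is sharp, or whether it holds when the graph may depend on the coefficients without restriction. The case of one space dimension also remains open. There the walks in our proof meet too often, and random networks of nearest-neighbour gates are known to be compressible [SIW+26].
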